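\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}
\usepackage{fullpage}
\newtheorem{thm}{Theorem}[section]

\begin{document}
\title{A Short Convergence Proof for Linearized ADMM\\ with Total Variation Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the linearized alternating directions method of multipliers (ADMM) that Moeller, Benning, Sch\"onlieb and Cremers use for \textit{depth from focus}. For convex energies, their theorem asserts convergence of the iterates and a rate of $1/k$ for both the squared residual and the symmetric Bregman distances. We give a short, self-contained proof. Taking the squared norm of one optimality condition replaces the whole original calculation. That calculation shows only that the Bregman distances are summable, so we add an elementary argument that gives the stated rate at every iterate. The same argument improves the rate of the squared residual to $1/k^2$.
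\end{abstract}

\section{Introduction}
The idea of \textit{linearized ADMM} is to minimize the sum of a smooth data term and a nonsmooth regularizer by alternating between a linear system, a shrinkage and a multiplier update. The data term enters only through its gradient. Moeller, Benning, Sch\"onlieb and Cremers \cite{MBSC} apply this method to the reconstruction of depth maps with total variation (TV) regularization, and state a convergence theorem for convex data terms.

Their proof is modeled on \cite{Cai}. It tests two optimality conditions against the errors, treats the multiplier and the linearization by separate estimates, and sums the result. This shows that the residuals and the Bregman distances are summable, and the rate $1/k$ is inferred from that. Summability alone does not suffice: the sequence that equals $k^{-1/2}$ at powers of two and vanishes elsewhere is summable but not $O(1/k)$. Convergence of the iterates also needs a further argument.

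The literature on splitting methods covers part of the theorem. Convergence of the iterates is known for more general schemes, see \cite{LiSunToh,Banert}. He and Yuan \cite{HeYuan} obtained a residual rate for ADMM from the monotonicity of the residual, and Davis and Yin \cite{DY3} proved such a rate for three-operator splitting, which contains the present scheme. For error terms of Bregman type in Douglas--Rachford splitting, \cite[Theorem 2.1]{DYfast} gives $o(1/k)$ at the best iterate but only $o(1/\sqrt{k})$ at the last one, and leaves an improvement open. Faster last-iterate rates are known if one of the two proximal terms is smooth \cite{DYfast,LiuHu}, which is not the case here. We know of no earlier complete proof of the Bregman rate in \cite{MBSC}.

We contribute two things. First, a two-line identity gives convergence of the iterates, the stated residual rate and the summability shown in \cite{MBSC}. Secondly, an estimate on the change of the multiplier gives the Bregman rate at every iterate. The proof uses only linear algebra and basic facts about subgradients.

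\section{The Variational Model}
\subsection{Energy}
For a depth map $d\in\mathbb{R}^N$ with $N$ pixels, the problem of \cite{MBSC} is
\begin{equation}
\label{eq:energy}
\min_d\; D(d)+\alpha R(d), \qquad R(d)=\|Kd\|_{2,1}, \qquad \|g\|_{2,1}=\sum_{i=1}^N|g_i|.
\end{equation}
Here $D:\mathbb{R}^N\to\mathbb{R}$ is the data term, $\alpha>0$, and $|g_i|$ is the Euclidean length of the $i$-th row of $g\in\mathbb{R}^{N\times 2}$. In the application $K:\mathbb{R}^N\to\mathbb{R}^{N\times2}$ is the discrete gradient, but it may be any linear map.

\subsection{Error Measure}
For convex $D$, errors are measured by the \textit{symmetric Bregman distances}
$$S_D(d,\tilde d)=\langle p-\tilde p,\,d-\tilde d\rangle, \qquad S_R(g,\tilde g)=\langle q-\tilde q,\,g-\tilde g\rangle,$$
where $p,\tilde p$ are subgradients of $D$ at $d,\tilde d$, and $q,\tilde q$ are subgradients of $\|\cdot\|_{2,1}$ at $g,\tilde g$. Both quantities are nonnegative by convexity.

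\section{Numerical Minimization}
Given $\lambda,\tau>0$ and any starting point $(d^0,g^0,b^0)$, the scheme is
\begin{equation}
\label{eq:scheme}
\begin{aligned}
d^{k+1}&=\arg\min_d\;\frac{\lambda}{2}\|Kd-g^k+b^k\|^2+\frac12\|d-d^k+\tau\nabla D(d^k)\|^2,\\
g^{k+1}&=\arg\min_g\;\frac{\lambda}{2}\|Kd^{k+1}-g+b^k\|^2+\alpha\tau\|g\|_{2,1},\\
b^{k+1}&=b^k+Kd^{k+1}-g^{k+1}.
\end{aligned}
\end{equation}
This is the iteration analyzed in the appendix of \cite{MBSC}. The display in the main text there has two misprints, namely the sign of $b^k$ in the second line and $d^{k+1}$ in place of $g^{k+1}$ in the third. As in that appendix, we assume that a minimizer exists, and we form $S_R(g^k,K\hat d)$ with the subgradients given by the multipliers, $\frac{\lambda}{\alpha\tau}b^k$ and $\frac{\lambda}{\alpha\tau}\hat b$.

\begin{thm}
\label{thm:main}
Let $D$ be convex with $S_D(d,\tilde d)\le\frac{1}{2\tau}\|d-\tilde d\|^2$ for all points and subgradients, and suppose that \eqref{eq:energy} has a solution. Then the iterates $(d^k,g^k,b^k)$ of \eqref{eq:scheme} converge to a limit $(\hat d,K\hat d,\hat b)$ in which $\hat d$ solves \eqref{eq:energy}. Moreover, there is a constant $C$ such that for all $k\ge1$,
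$$\tau\left(S_D(d^k,\hat d)+\alpha S_R(g^k,K\hat d)\right)\le\frac{C}{k}
\qquad\text{and}\qquad
\|Kd^{k+1}-g^k\|^2\le\frac{C}{k^2}.$$
\end{thm}

This is Theorem 3.1 of \cite{MBSC}, with $C/k^2$ instead of $C/k$ in the second bound. The appendix proves it in three steps.

Step 1 shows that the scheme is nonexpansive in the variables $(d,g+b)$. The variable $g+b$ is familiar from the Douglas--Rachford view of ADMM \cite{EB}. In these variables \eqref{eq:scheme} is the splitting of \cite{DY3} applied to $D$, the norm and the constraint $g=Kd$. Our inequality \eqref{eq:key} is a version of the averagedness of that splitting, derived directly. The way we deduce convergence and a first residual rate from it is standard (cf.\ \cite{HeYuan,DY3}).

Steps 2 and 3 are needed only for the Bregman rate and the improved residual rate. They use the fact that the two primal updates lower the augmented Lagrangian, while the multiplier update raises it. This bookkeeping appears for instance in \cite{HongLuo,LiPong}. Li and Pong \cite{LiPong} control the increase by assuming that $K$ is surjective, which fails for the discrete gradient. We instead separate the pixels by the size of $|g_i|$. Where it is large, the multiplier can hardly move. Where it is small, the change of the multiplier is close to $Kd$, so linear algebra applies. The resulting constant is a maximum over sets of pixels, much as in Hoffman's error bound \cite{Hoffman}. The cocoercivity estimate \eqref{eq:coco} and the final recursion are taken from the textbook analysis of gradient descent \cite[Section 2.1]{Nesterov}.

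\section{Conclusions \& Outlook}
The convergence theorem of \cite{MBSC} holds at every iterate, and the squared residual decays faster than was claimed. Step 1 of the proof works for any finite convex function in place of $\|\cdot\|_{2,1}$. The form of this norm is used only in Step 2, and we make no claim about the Bregman rate for other regularizers. Our constant depends on $K$ and on the number of pixels, as well as on the parameters and the initial error. Some dependence on the problem is to be expected, since the unsquared residual of classical ADMM has no $O(1/k)$ bound that is uniform over problems \cite{Chen}. It would be useful to know how the best constant grows with the image size.

\section*{Appendix: Proof of Theorem \ref{thm:main}}
\begin{proof}
Replace $(D,K,g,b)$ by $(\tau D,\sqrt\lambda K,\sqrt\lambda g,\sqrt\lambda b)$ and $\alpha$ by $\alpha\tau/\sqrt\lambda$. This preserves the first quantity to be bounded and multiplies the second by $\lambda$, so we may assume $\lambda=\tau=1$. Write $J=\alpha\|\cdot\|_{2,1}$. Throughout, $k\ge1$ and constants do not depend on $k$.

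For subgradients $p,\tilde p$ of $D$ at $d,\tilde d$, convexity and the hypothesis give
\begin{equation}
\label{eq:descent}
0\le D(\tilde d)-D(d)-\langle p,\tilde d-d\rangle\le S_D(d,\tilde d)\le\tfrac12\|\tilde d-d\|^2 .
\end{equation}
In particular, $D$ is differentiable. The function $f=D-\langle\tilde p,\cdot\rangle$ also satisfies \eqref{eq:descent} and is minimal at $\tilde d$, so $f(\tilde d)\le f(d-(p-\tilde p))\le f(d)-\frac12\|p-\tilde p\|^2$. Exchanging the two points and adding gives
\begin{equation}
\label{eq:coco}
\|p-\tilde p\|^2\le\langle p-\tilde p,\,d-\tilde d\rangle .
\end{equation}

\medskip\noindent\textit{Step 1: Convergence.}
Put $p^k=\nabla D(d^k)$, $z^k=g^k+b^k$ and $x^k=(d^k,z^k)$. The updates \eqref{eq:scheme} give
\begin{equation}
\label{eq:opt}
d^k-p^k=d^{k+1}+K^T(Kd^{k+1}-g^k+b^k),\qquad z^{k+1}-z^k=Kd^{k+1}-g^k,\qquad b^k\in\partial J(g^k).
\end{equation}
The last relation says that $g^k$ is the soft shrinkage of $z^k$. Hence $g^k$ and $b^k$ are continuous functions of $z^k$, and $x^{k+1}=Tx^k$ for a continuous map $T$. A point $\hat x$ is fixed exactly if
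$$\hat g=K\hat d,\qquad \hat p+K^T\hat b=0,\qquad \hat b\in\partial J(\hat g).$$
These are the optimality conditions of \eqref{eq:energy}, so a fixed point exists.

Apply $T$ to two points. Let the subscript $e$ denote differences between the two, and let $+$ mark values after the step. Put $w=z_e^+-z_e$ and $u=K^T(w+b_e)$. By \eqref{eq:opt} we have $d_e-p_e=d_e^++u$ and $Kd_e^+=w+g_e$. Taking the squared norm of the first equation,
\begin{align*}
\|d_e-p_e\|^2&=\|d_e^+\|^2+\|u\|^2+2\langle w+g_e,\,w+b_e\rangle\\
&=\|d_e^+\|^2+\|u\|^2+\|w\|^2+\|z_e^+\|^2-\|z_e\|^2+2\langle b_e,g_e\rangle .
\end{align*}
By \eqref{eq:coco} the left side is at most $\|d_e\|^2-\langle p_e,d_e\rangle$. Therefore
\begin{equation}
\label{eq:key}
\|x_e\|^2-\|x_e^+\|^2\;\ge\;\|u\|^2+\|w\|^2+\langle p_e,d_e\rangle+2\langle b_e,g_e\rangle ,
\end{equation}
and all four terms on the right are nonnegative.

For the pair $x^{k+1},x^k$, this shows that $\rho_k=\|x^{k+1}-x^k\|$ is nonincreasing. Next take the pair $x^k,\hat x$ with any fixed point $\hat x$. Then $x^{k+1}-x^k=(-p_e-u,\,w)$, and the Bregman error is
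$$S_k:=S_D(d^k,\hat d)+\alpha S_R(g^k,K\hat d)=\langle p_e,d_e\rangle+\langle b_e,g_e\rangle .$$
Thus \eqref{eq:coco} and \eqref{eq:key}, followed by the triangle inequality, give
\begin{equation}
\label{eq:fejer}
\max\{\tfrac12\rho_k^2,\;S_k\}\;\le\;\|x^k-\hat x\|^2-\|x^{k+1}-\hat x\|^2\;\le\;2\|x^k-\hat x\|\,\rho_k .
\end{equation}
So $\|x^k-\hat x\|$ is nonincreasing, and summing gives $k\rho_k^2\le2\|x^1-\hat x\|^2$. The bounded sequence $x^k$ has a cluster point, which is fixed because $\rho_k\to0$. From now on let $\hat x$ be this point. Since $\|x^k-\hat x\|$ is nonincreasing, $x^k\to\hat x$, which proves the convergence statement.

We have $\|Kd^{k+1}-g^k\|\le\rho_k$ by \eqref{eq:opt} and $S_k=O(\rho_k)$ by \eqref{eq:fejer}. It remains to show that $\rho_k=O(1/k)$. We may assume that all $\rho_k$ are positive, since otherwise the sequence is eventually constant.

\medskip\noindent\textit{Step 2: The change of the multiplier.}
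Fix $k$ and write $g=g^{k+1}$, $v=b^{k+1}-b^k=Kd^{k+1}-g$ and $\delta=\rho_k^2-\rho_{k+1}^2$. For the pair $x^{k+1},x^k$ we have $b_e=v$ and $K^Tv=u-K^Tw$, so \eqref{eq:key} gives
$$\|K^Tv\|^2\le(1+\|K\|^2)\,\delta,\qquad 2\langle v,g-g^k\rangle\le\delta .$$
The relation $b^k\in\partial J(g^k)$ means that $|b_i^k|\le\alpha$, with $b_i^k=\alpha g_i^k/|g_i^k|$ whenever $g_i^k\ne0$. The same holds at step $k+1$, so $\langle v,g^k\rangle\le0$. For $g_i\neq0$, expanding $|b_i^{k+1}-v_i|^2\le\alpha^2$ gives $|g_i||v_i|^2\le2\alpha\langle v_i,g_i\rangle$, which is trivial for $g_i=0$. Hence
\begin{equation}
\label{eq:curv}
\sum_i|g_i||v_i|^2\le2\alpha\langle v,g\rangle\le\alpha\delta .
\end{equation}
For $t>0$, let $P$ set the rows with $|g_i|>t$ to zero, and put $y=PKd^{k+1}=P(v+g)$. By \eqref{eq:curv},
$$\|y-v\|^2=\sum_{|g_i|\le t}|g_i|^2+\sum_{|g_i|>t}|v_i|^2\le Nt^2+\alpha\delta/t .$$
The map $K^T$ is injective on the range of $PK$, because $\langle K^TPKd,d\rangle=\|PKd\|^2$. There are only finitely many possible $P$, so $\|y\|\le\kappa\|K^Ty\|$ with $\kappa$ depending only on $K$. It follows that $\|v\|\le(1+\kappa\|K\|)\|y-v\|+\kappa\|K^Tv\|$, and thus
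$$\|v\|^2\le C_0\,(t^2+\delta/t+\delta)\qquad\text{for all }t>0 .$$
Choose $t=\rho_k/\sqrt{12C_0}$. Since $\delta\le2\rho_k(\rho_k-\rho_{k+1})$ and $\rho_k\le\rho_1$, we obtain
\begin{equation}
\label{eq:mult}
\|v\|^2\le\tfrac1{12}\rho_k^2+C_1(\rho_k-\rho_{k+1}).
\end{equation}

\medskip\noindent\textit{Step 3: The rate.}
Put $r^k=Kd^k-g^k$ and consider the augmented Lagrangian minus the optimal value,
$$L_k=D(d^k)+J(g^k)-D(\hat d)-J(\hat g)+\langle b^k,r^k\rangle+\tfrac12\|r^k\|^2 .$$
The subgradient inequalities at $(\hat d,\hat g)$ and at $(d^k,g^k)$, with $\hat p=-K^T\hat b$, give
$$0\le D(d^k)+J(g^k)-D(\hat d)-J(\hat g)+\langle\hat b,r^k\rangle\le S_k .$$
Both $S_k$ and $r^k=(z^{k+1}-z^k)-K(d^{k+1}-d^k)$ are $O(\rho_k)$, and $b^k$ is bounded. Hence $|L_k|\le C_2\rho_k$.

By \eqref{eq:descent}, the $d$-update minimizes a $1$-strongly convex upper bound of the augmented Lagrangian that is exact at $d^k$. The $g$-update minimizes the augmented Lagrangian itself, which is $1$-strongly convex in $g$. The $b$-update raises it by $\|v\|^2$. Therefore
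\begin{align*}
L_k-L_{k+1}&\ge\tfrac12\|d^{k+1}-d^k\|^2+\tfrac12\|g^{k+1}-g^k\|^2-\|v\|^2\\
&\ge\tfrac14\rho_k^2-\tfrac32\|v\|^2\;\ge\;\tfrac18\rho_k^2-\tfrac32C_1(\rho_k-\rho_{k+1}),
\end{align*}
where we used $\|z^{k+1}-z^k\|^2\le2\|g^{k+1}-g^k\|^2+2\|v\|^2$ and then \eqref{eq:mult}. With $M=\max\{\frac32C_1,\,C_2+1\}$, the sequence $V_k=L_k+M\rho_k$ thus satisfies
$$\rho_k\le V_k\le2M\rho_k,\qquad V_k-V_{k+1}\ge\tfrac18\rho_k^2\ge\frac{V_k^2}{32M^2}.$$
Dividing by $V_kV_{k+1}\le V_k^2$ gives $1/V_{k+1}-1/V_k\ge1/(32M^2)$. Hence $\rho_k\le V_k=O(1/k)$, which proves both bounds.
\end{proof}
\end{document}
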